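# Spontaneous Collusion in Large Oligopolies: A Phase Transition in Cartel Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the oligopoly pricing model of Zhai and Zhao, the lowest-cost seller chooses the rivals with whom it shares the market equally. We ask how large this cartel is when the N marginal costs are drawn independently from a smooth positive density on a compact interval. The limit law depends on one index λ ≥ 1. If λ = 1, the cartel size has the same limit law in every market, and collusion occurs with probability about 0.77. If λ > 1, a giant cartel, containing a positive fraction of all sellers, forms with the survival probability of a Poisson(λ) branching process. Under nondegeneracy conditions, the mean size has order N^{1/3} below the transition, N^{2/3} at it, and N above it, and we determine all three constants. Below the transition the constant involves the variance of Chernoff's distribution, and the expected markup has order N^{-2/3} instead of the competitive N^{-1}. For finitely many non-crossing demand models, the expected regret of Zhai and Zhao's learning strategy is bounded in N if all models are below the transition. Its absolute version has order N if all are above it and mistaking one for another changes the total profit.**

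***Index Terms*—Dynamic pricing, cartel size, phase transition, Chernoff's distribution, regret.**

## I. Introduction

### A. The Size of a Spontaneous Cartel

We consider $N$ sellers of one product, with marginal costs $c_1<\dots<c_N$. Zhai and Zhao [1] observed that in the infinitely repeated pricing game, seller 1 may prefer to collude with only some of its rivals. By admitting the $k-1$ cheapest, it can raise the price to $c_{k+1}$, but it keeps only a fraction $1/k$ of the customers. The best choice of $k$ is the cartel size $K$. In [1] the costs are fixed, and the magnitude of $K$ is not studied.

We ask whether this collusion survives in a large market with random costs. Entry dilutes the leader's share of a large cartel. It also brings the second-lowest cost closer to the lowest. As a result, pricing alone and forming a large cartel both earn the leader a profit of order $1/N$. The choice between them depends on the random gaps among the cheapest sellers, and it stays random in the limit.

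For costs drawn independently from a smooth positive density, we find the limit law of $K$ (Theorem 1). In three nondegenerate regimes we find the exact asymptotics of the mean size and the mean markup (Theorem 2). We then show, for non-crossing demand models, how these regimes govern the dependence on $N$ of the regret bound in [1] (Theorem 3).

The delicate regime is the one below the transition. There $K$ converges to a law with infinite mean, so the limit law does not determine the expected price. The expectation comes from cartels of order $N^{2/3}$ sellers, which form with probability of order $N^{-1/3}$.

### B. Related Work

How the number of firms limits collusion is a classical question [2]. Bos and Harrington [3] studied cartel membership when firms differ in capacity, and Miklós-Thal [4] studied optimal collusion when they differ in cost. These works treat a given set of firms. Gabaix et al. [5] obtained markup asymptotics for many firms that do not collude. We know of no earlier analysis of the cartel of [1] in a large market.

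Our limit law is built from the first face of the concave majorant of a random walk. That object is classical: see Spitzer [6] and Abramson and Pitman [7]. A related extreme of running averages governs the monotone density estimator at a boundary [8]. The scale $N^{2/3}$ and the parabolic boundary are familiar from nearly critical epidemics [9] and random graphs [10]. Brownian motion with parabolic drift was analyzed by Groeneboom [11, 12] and Janson [13].

The mean cartel size requires more than these limit laws. We need the expected effect of a small parabolic drift on the *first* face, which is carried by events of vanishing probability. Proposition 1 computes it through an identity for the records of a two-sided walk. The resulting constant, 2.108…, also occurs in [12] as the intensity of vertices of the Brownian concave majorant.

## II. Preliminaries

*Branching.* Let $\zeta(x)$ be the survival probability of a branching process with Poisson($x$) offspring. It vanishes for $x\le1$, and for $x>1$ it is the positive root of $\zeta=1-e^{-x\zeta}$. Since $x=1+\zeta/2+\zeta^2/3+\cdots$ for $x>1$,
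$$\zeta(1+y)\le 2y\quad(y>0),\qquad \zeta(1+y)\sim2y\quad(y\downarrow0).\tag{1}$$

*Running averages.* Let $\xi_1,\xi_2,\dots$ be independent unit exponentials and $S_k=\xi_1+\dots+\xi_k$. For $b\ge0$ define
$$\Lambda(b)=\max_{k\ge1}\Big(\frac{S_k}{k}-bk\Big),\qquad\Lambda=\Lambda(0).$$
Almost surely $\Lambda>1$, and it is attained at a unique index $K_\infty$.

The event $\{\Lambda\le x\}$ says that the Poisson process with points $S_k$ has at least $k$ points in $[0,kx]$ for every $k$. This is the survival criterion for the branching process, so $P(\Lambda\le x)=\zeta(x)$. Given $S_k$, the first $k$ steps stay below their chord with probability $1/k$, by the cyclic lemma [6]. The later steps are independent of them. Hence
$$P(K_\infty=k,\ \Lambda>x)=\frac1kE\big[\zeta(S_k/k);\ S_k/k>x\big].\tag{2}$$

*Chernoff's distribution.* Let $B$ be a two-sided standard Brownian motion and $Y(s)=B(s)-s^2$. Define
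$$\sigma^2=\operatorname{Var}\big(\arg\max_{s\in\mathbb R}Y(s)\big)=0.26355\ldots,\qquad\kappa=4E\big[\arg\max_{s\ge0}Y(s)\big].$$
Both maximizers are almost surely unique. We use the identity $E\max_{\mathbb R}Y=3\sigma^2$; see [12] and [13, eq. (1.7)].

## III. Problem Formulation

The $N$ costs are independent with distribution function $F$. Its density $f$ is positive and continuously differentiable on its support $[\underline c,\bar c]$, where $\bar c$ is at most the price cap $p_u$. The ordered costs $c_1<\dots<c_N$ are known to all sellers.

The demand assumptions are those of [1]. The purchase probability $\rho:[\underline c,p_u]\to[0,1]$ is continuously differentiable and strictly decreasing. The profit $r(p,c)=(p-c)\rho(p)$ has a unique maximizer $p^m(c)$ and is strictly increasing on $[c,p^m(c)]$.

With $c_{N+1}=p_u$, a cartel of the $k$ cheapest sellers charges $\hat p_k=\min\{c_{k+1},p^m(c_1)\}$. The cartel size and price are
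$$K=\arg\max_{1\le k\le N}\frac{r(\hat p_k,c_1)}{k},\qquad\hat p=\hat p_K,\tag{3}$$
with ties resolved toward the smaller $k$. This is the rule of [1, eqs. (5)–(7)], written so as to allow costs above the monopoly price. If $n(p)=\#\{i:c_i<p\}$, then $\hat p$ maximizes $r(p,c_1)/n(p)$ and $K=n(\hat p)$.

The population version of this objective is the continuous function
$$g(p)=\frac{r(p,\underline c)}{F(p)}\quad(p>\underline c),\qquad g(\underline c)=g_0=\frac{\rho(\underline c)}{f(\underline c)}.$$
Define
$$\lambda=\frac{\max_pg(p)}{g_0}\ge1,\qquad\beta=\frac{f'(\underline c)}{2f(\underline c)^2}-\frac{\rho'(\underline c)}{\rho(\underline c)f(\underline c)}.$$
Thus $g(p)/g_0=1-\beta F(p)+o(F(p))$ as $p\downarrow\underline c$.

**Definition 1.** The market is

- *subcritical* if $\beta>0$ and $g(p)<g_0$ for all $p>\underline c$;
- *critical* if $\beta>0$, $\lambda=1$, and $g(p^*)=g_0$ for exactly one $p^*>\underline c$;
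- *supercritical* if $\lambda>1$ and $g$ has a unique maximizer $p^*$.

The definition omits degenerate markets, such as those with $\lambda=1$ and $\beta=0$. All limits below are taken as $N\to\infty$ with $F$ and $\rho$ fixed.

## IV. Cartel Size under Known Demand Model

The leader compares two options. A small cartel exploits the gaps among the lowest costs and earns about $g_0\Lambda/N$. A giant cartel earns about $g_0\lambda/N$. The first theorem makes this comparison precise, with no nondegeneracy condition.

**Theorem 1.** For each $k\ge1$,
$$P(K=k)\to q_k(\lambda)=\frac{k^{k-1}}{(k-1)!}\int_\lambda^\infty x^{k-1}e^{-kx}\zeta(x)\,dx,\qquad\sum_kq_k(\lambda)=1-\zeta(\lambda).$$

- If $\lambda=1$, the limit law depends on neither $F$ nor $\rho$, and $q_k(1)\sim\sqrt{2/\pi}\,k^{-3/2}$ as $k\to\infty$.
- If $\lambda>1$, then $P(K>sN)\to\zeta(\lambda)$ for every sufficiently small $s>0$. In a supercritical market, $(K/N,\hat p)$ converges in law to $(F(p^*),p^*)$ with probability $\zeta(\lambda)$ and to $(0,\underline c)$ otherwise.

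The limiting probability that the leader prices alone is therefore at most
$$q_1(1)=\int_0^1(1-z)^{1/z}dz\approx0.23$$
in every market, with equality when $\lambda=1$.

Without collusion, the expected markup is $E[c_2-c_1]\sim1/(Nf(\underline c))$. The next theorem shows that collusion changes this rate even when no giant cartel appears in the limit.

**Theorem 2.** The mean cartel size and the mean markup have the following asymptotic equivalents.

| Market | $EK$ | $E[\hat p-c_1]$ |
|---|---|---|
| Subcritical | $8\sigma^2\beta^{-1/3}N^{1/3}$ | $8\sigma^2\beta^{-1/3}N^{-2/3}/f(\underline c)$ |
| Critical | $\kappa\beta^{1/3}F(p^*)N^{2/3}$ | $\kappa\beta^{1/3}(p^*-\underline c)N^{-1/3}$ |
| Supercritical | $\zeta(\lambda)F(p^*)N$ | $\zeta(\lambda)(p^*-\underline c)$ |

Both theorems are proved in Appendix B.

## V. Regret under Unknown Demand Model

Now let demand be one of $M\ge2$ models $\rho^{(\omega)}$, each satisfying the assumptions of Sec. III. Let $K^{(\omega)}$ and $\hat p^{(\omega)}$ be the corresponding solutions of (3).

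The strategy Demand Learning under Collusion (DLC) of [1] works in epochs of fixed length $l\ge2$. In the first slot of an epoch, seller 1 posts $\hat p^{(\theta)}$ while the others repeat their last prices. Here $\theta$ is its maximum likelihood estimate, with a fixed tie-breaking rule, based on its own sales in earlier cooperation slots. In the remaining $l-1$ cooperation slots, the cartel of model $\theta$ charges $\hat p^{(\theta)}$. The strategy is well defined even when several models give the same price.

Let $\Pi_t$ be the sellers' total one-shot expected profit at the prices of slot $t$ when the true model is $\omega$. Let $\Pi$ be the same quantity under the cartel of model $\omega$. We define the absolute regret
$$R_N^{(\omega)}=\sum_{t\ge1}E|\Pi-\Pi_t|,$$
where the expectation is over costs and sales. It bounds the magnitude of the expected regret of [1].

For fixed costs, the regret of DLC is finite by [1]. However, the leader sees only a fraction $1/K$ of the sales, so the bound depends on the cartel size. To state how, write $\Pi^{(\omega)}(p)=\rho^{(\omega)}(p)\big(p-E[c\mid c\le p]\big)$, where $c\sim F$.

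**Theorem 3.** Suppose that no two demand models agree at any price in $[\underline c,p_u]$.

- For every $\omega$, $R_N^{(\omega)}=O(N)$.
- If all models are subcritical, then $R_N^{(\omega)}=O(1)$ for every $\omega$.
- If all models are supercritical, with maximizers $p^*_\omega$ satisfying $\Pi^{(\omega)}(p^*_\theta)\ne\Pi^{(\omega)}(p^*_\omega)$ whenever $\theta\ne\omega$, then $\max_\omega R_N^{(\omega)}=\Theta(N)$.

The subcritical bound reflects a balance of three scales. With probability of order $N^{-1/3}$, the leader needs about $N^{2/3}$ slots to learn, and the stake in each slot has order $N^{-1/3}$. The proof is in Appendix C.

## VI. Numerical Example

We evaluate the formulas for $\rho(p)=1-p$ on $[0,1]$. For costs uniform on $[0,w]$, we have $\beta=w$ and $\lambda=\max\{1,1/(4w)\}$. The transition occurs at $w=1/4$.

- For $w=1/2$, $EK\sim2.66\,N^{1/3}$. The expected markup is about $1.33\,N^{-2/3}$, compared with $0.5/N$ under competition.
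- For $w=1/4$, $EK\sim\kappa\,4^{-1/3}N^{2/3}$.
- For $w=1/8$, all $N$ sellers collude at the monopoly price with limiting probability $\zeta(2)\approx0.80$.

A giant cartel need not include everyone. For $F(p)=4p/(1+3p)$ on $[0,1]$, we get $\lambda=4/3$ and $p^*=1/3$. With limiting probability $\zeta(4/3)\approx0.45$, two thirds of the sellers collude.

## VII. Conclusion

With costs drawn from a smooth positive density, the equal-share collusion of [1] persists as the number of sellers grows. In nondegenerate markets it either takes over a positive fraction of the sellers with positive probability, or it slows the decay of the expected markup from $N^{-1}$ to $N^{-2/3}$, or to $N^{-1/3}$ at the transition. These results concern the cartel rule (3), which presumes perfectly patient sellers. Other sharing rules, and discounting, are not covered.

## Appendix A: Penalized Running Averages

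Throughout the appendices, $C$ and $c$ are positive constants that may change from line to line. Put $X_k=S_k-k$ and $\varepsilon=b^{1/3}$, and let
$$P_b(y)=P(\Lambda(b)\le1+y)=P(X_k\le yk+bk^2\text{ for all }k\ge1).$$

**Proposition 1.** As $b\downarrow0$:

1. $E\Lambda-E\Lambda(b)\sim12\sigma^2\varepsilon^2$.
2. $P_b(y)\sim\kappa\varepsilon$ whenever $y=o(\varepsilon)$.
3. Uniformly in $y>0$, $P_b(y)\le C(\varepsilon+y)$ and $P_b(-y)\le C\varepsilon^6/y^5$.

*Proof.* **Step 1: a record identity.** Extend $X$ to a two-sided walk with $X_0=0$ and independent increments $X_j-X_{j-1}=\xi_j-1$. Put $W_j=X_j-bj^2$. Almost surely the $W_j$ are distinct and tend to $-\infty$ in both directions. Also,
$$W_{j-1}-W_j\le1+2bj.\tag{4}$$

Call $j$ a *record* if $W_i<W_j$ for all $i>j$. This event has probability $P_b(2bj)$. Let $j'$ be the largest index below $j$ with $W_{j'}>W_j$. Put $H_j=W_{j'}-W_j$, or $H_j=0$ if there is no such index. The variable $H_j$ depends only on the increments up to $j$, so it is independent of the event that $j$ is a record.

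Let $D_n=\max_{\mathbb Z}W-\max_{j\ge n}W_j$. We claim that
$$0\le D_n-\sum_{j\le n}H_j\mathbf 1\{j\text{ is a record}\}\le(1+2bn)^+.\tag{5}$$
The leftmost record is the global maximizer. If it exceeds $n$, both terms vanish.

Otherwise, let $j_0$ be the last record that is at most $n$. For every record $j$ except the leftmost, $j'$ is the preceding record. So the sum telescopes to $\max W-W_{j_0}$, and the difference in (5) equals $W_{j_0}-\max_{j\ge n}W_j\ge0$. This is zero if $j_0=n$. If $j_0<n$, the maximum of $W$ after $j_0$ is attained at a record, hence after $n$. The difference is then at most $W_{j_0}-W_{j_0+1}$, and (4) gives the claim.

Taking expectations,
$$0\le ED_n-\sum_{j\le n}P_b(2bj)\,EH_j\le(1+2bn)^+.\tag{6}$$

**Step 2: the heights.** Put $y=2bj$. Then $H_j$ is distributed as the first positive value of the sequence $-X_k+yk-bk^2$, $k\ge1$, taken as zero if there is none. By (4), $H_j\le(1+y)^+$.

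As $(y,b)\to0$, this first positive value converges almost surely to the first ladder height of $-X$. For a centered walk with a continuous step distribution of variance one, the mean ladder heights of $X$ and $-X$ have product $1/2$ [14, Sec. XVIII.5]. The ladder height of $X$ is a unit exponential, by lack of memory. Therefore
$$EH_j\to\tfrac12\quad\text{as }(2bj,b)\to0.\tag{7}$$
Considering only $k=1$ shows that $EH_j\ge c$ whenever $2bj\ge-1/2$ and $b\le1/4$.

Very negative values of $y$ contribute little. For fixed $y_0>0$, apply Chernoff's bound to $X_k$ at $k=\lfloor y_0/(2b)\rfloor$. Together with $\Lambda(b)>-b$, this gives
$$P_b(-y_0)\le e^{-c/b},\qquad P_b(y)=0\quad(y\le-1-b),\tag{8}$$
where $c$ depends on $y_0$.

**Step 3: the scaling limit.** We have $EX_k^4\le9k^2$, and $(x-a)^+\le x^4/a^3$ for $a>0$. Doob's inequality on dyadic blocks therefore gives
$$E\max_{|j|\ge n}W_j^+\le\frac{C}{b^3n^4}.\tag{9}$$
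With Doob's inequality on $|j|\le\varepsilon^{-2}$, this yields $E\max W\le C/\varepsilon$.

Fix $t\in\mathbb R$ and let $n=\lfloor t\varepsilon^{-2}\rfloor$. We claim that
$$\varepsilon ED_n\to d(t):=E\big[\max_{\mathbb R}Y-\max_{s\ge t}Y(s)\big].$$
On a window $|j|\le T\varepsilon^{-2}$, the expectations of the rescaled maxima converge by Donsker's theorem and boundedness in $L^2$. By (9), discarding the indices outside the window changes them by $O(T^{-4})$, provided the maximum ranges over a set containing $0$. For $\max_{j\ge n}W_j$ with $n>0$, first move the origin to $n$, which only adds a negative drift. This proves the claim.

By stationarity of increments and Sec. II,
$$d(t)=3\sigma^2+t^2-m(t),\qquad m(t)=E\max_{s\ge0}\big(B(s)-2ts-s^2\big).$$
For $t>0$ we have $0\le m(t)\le E\max_{s\ge0}(B(s)-2ts)=1/(4t)$. The maximum defining $m$ is convex in $t$, and its maximizer at $t=0$ is unique. So $m$ is differentiable at $0$, and $d'(0)=-m'(0)=\kappa/2$.

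Equations (6)–(8) give $\varepsilon\sum_{j\le n}P_b(2bj)\to2d(t)$. Since $P_b$ is nondecreasing and bounded by one, we may replace the sum by an integral:
$$\varepsilon^{-2}\int_{-\infty}^{2t\varepsilon}P_b(y)\,dy\to4d(t)\qquad\text{for every }t\in\mathbb R.\tag{10}$$

**Step 4: parts 1 and 2.** Let $y=o(\varepsilon)$ and $t>0$. By monotonicity, $P_b(y)$ eventually lies between its averages over $[-4t\varepsilon,-2t\varepsilon]$ and $[2t\varepsilon,4t\varepsilon]$. Apply (10) and let $t\downarrow0$. This gives $P_b(y)/\varepsilon\to2d'(0)=\kappa$, which is part 2.

For part 1, write
$$E\Lambda-E\Lambda(b)=\int_{\mathbb R}\big(P_b(y)-\zeta(1+y)\big)dy,$$
and split the integral at $2t\varepsilon$ with $t>0$. By (1) and (10), the lower part is $\varepsilon^2\big(12\sigma^2-4m(t)+o(1)\big)$.

With $x=1+2t\varepsilon$, the upper part equals $E[(\Lambda-x)^+-(\Lambda(b)-x)^+]$. Since $\Lambda-bK_\infty\le\Lambda(b)\le\Lambda$, it lies between $0$ and $bE[K_\infty;\Lambda>x]$. For $0<y\le1$, equations (1) and (2) give
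$$E[K_\infty;\Lambda>1+y]\le2\sum_kE\Big[\frac{X_k}k;X_k>yk\Big]\le2\sum_k\min\Big\{\frac1{\sqrt k},\frac9{k^2y^3}\Big\}\le\frac Cy.$$
So the upper part is at most $C\varepsilon^2/t$. Let $b\downarrow0$ and then $t\to\infty$.

**Step 5: part 3.** Let $n\ge\varepsilon^{-2}$. Keep only the terms $n<j\le2n$ in (6), applied at $2n$:
$$c\,nP_b(2bn)\le ED_{2n}\le E\max W-EW_{2n}\le C/\varepsilon+4bn^2.$$
Thus $P_b(2bn)\le Cbn$. Taking $n=\lceil\max\{\varepsilon^{-2},y/(2b)\}\rceil$ proves the first bound.

If $4bn\le1/2$, keep only the terms $-2n\le j<-n$ in (6), applied at $-n$. By (9),
$$c\,nP_b(-4bn)\le ED_{-n}\le E\max_{j\le-n}W_j^+\le\frac C{b^3n^4}.$$
Taking $n=\lfloor y/(4b)\rfloor$ proves the second bound for $8\varepsilon\le y\le1/2$. For smaller $y$ it follows from $P_b(0)\le C\varepsilon$, and for larger $y$ from (8). ∎

## Appendix B: Proofs of Theorems 1 and 2

### A. Reduction to Running Averages

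Let $\xi'$ be one more independent unit exponential, and put $\Gamma=\xi'+S_N$. By the exponential representation of uniform order statistics, we may take
$$F(c_{k+1})=(\xi'+S_k)/\Gamma,\qquad0\le k<N.$$
We use the same exponentials for every $N$ and every demand model. The size $K$ maximizes
$$J_k=\frac{\Gamma f(c_1)}{\rho(c_1)}\cdot\frac{r(\hat p_k,c_1)}k.$$

Let $G_N$ be the event that $\xi'\le\log^2N$ and $|S_k-k|\le\sqrt k\log^2(N+k)$ for all $k\ge1$. By Bernstein's inequality, $P(G_N^c)$ decays faster than any power of $N$. On $G_N$, each of
$$\Gamma/N-1,\qquad c_1-\underline c,\qquad\sup_p|n(p)/N-F(p)|\tag{11}$$
is $O(N^{-1/2}\log^2N)$.

**Lemma 1.** Fix $\eta>0$. For every sufficiently small $s_0>0$, the following hold on $G_N$ for all large $N$.

(a) For $k\le s_0N$, $\ |J_k-S_k/k+\beta k/N|\le\eta k/N+N^{-3/4}$.

(b) For $k\le s_0N$, $\ |Nf(\underline c)(\hat p_k-c_1)-k|\le\eta k+N^{1/4}$.

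(c) For $k>s_0N$, we have $F(\hat p_k)\ge s_0/2$ and $J_k\le g(\hat p_k)/g_0+N^{-3/8}$.

(d) If $F(p)\ge2s_0$, then $n(p)>s_0N$ and $J_{n(p)}\ge g(p)/g_0-N^{-3/8}$.

*Proof.* The monopoly profit is bounded away from zero for $c$ near $\underline c$, and hence so is $p^m(c)-c$. Thus $\hat p_k=c_{k+1}$ for $k\le s_0N$ when $s_0$ is small.

Let $Q=F^{-1}$, which is twice continuously differentiable. Put $u=F(c_1)$ and $s=S_k/\Gamma$. For $k\le s_0N$,
$$J_k=\frac{S_k}k\cdot\frac{Q(u+s)-Q(u)}{sQ'(u)}\cdot\frac{\rho(Q(u+s))}{\rho(Q(u))}=\frac{S_k}k\big(1-\beta s+o(s)\big),$$
where the expansion holds as $(u,s)\to0$. Likewise $\hat p_k-c_1=(1+o(1))s/f(\underline c)$.

For any $\eta'>0$ and $k\le N$, both $|S_k-k|$ and $|S_k^2/k-k|$ are at most $\eta'k+C\log^4N$ on $G_N$, with $C$ depending on $\eta'$. Together with $\Gamma/N\to1$, this proves (a) and (b).

Now put $J(p)=\Gamma f(c_1)r(p,c_1)/(\rho(c_1)n(p))$. By (11), $|J(p)-g(p)/g_0|\le N^{-3/8}$ uniformly over $F(p)\ge s_0/2$. Parts (c) and (d) follow from (11) and the inequalities $J_k\le J(\hat p_k)$ and $J(p)\le J_{n(p)}$. ∎

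Fix $\beta'>0$. On $G_N$, for large $N$, the maximum defining $\Lambda(\beta'/N)$ is attained at some $k\le s_0N$. Indeed, $k=\lceil\sqrt N\rceil$ gives $1-o(1)$, whereas every $k>s_0N$ gives at most $1-\beta's_0+o(1)$. So for fixed $\theta$ with $\beta+\theta>\eta$, Lemma 1(a) implies
$$\Lambda\Big(\frac{\beta+\theta+\eta}N\Big)-N^{-3/4}\le\max_{k\le s_0N}\Big(J_k-\frac{\theta k}N\Big)\le\Lambda\Big(\frac{\beta+\theta-\eta}N\Big)+N^{-3/4}.\tag{12}$$

The event $G_N^c$ is negligible in the expectations below. This is because $K\le N$, prices are bounded, and $-1\le\Lambda(b)\le\Lambda$ for $b\le1$, with $E\Lambda^2<\infty$.

### B. Proof of Theorem 1

By the Borel–Cantelli lemma, almost surely $G_N$ holds for all large $N$. Fix such a sample path, with $\Lambda\ne\lambda$. Since $S_k/k\to1<\Lambda$, we have $\sup_{k\ne K_\infty}S_k/k<\Lambda$.

By Lemma 1(a) with $\eta=1$, we can make $|J_k-S_k/k|$ as small as we like, uniformly over $k\le s_0N$, by taking $s_0$ small and then $N$ large. By Lemma 1(c), every $k>s_0N$ has $J_k\le\lambda+o(1)$. So if $\Lambda>\lambda$, then $K=K_\infty$ for all large $N$, and $\hat p\to\underline c$.

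If $\Lambda<\lambda$, then $\lambda>1$, so the maximizers of $g$ are bounded away from $\underline c$. Apply Lemma 1(d) at one of them. For small $s_0$ and large $N$, it gives $K>s_0N$ and $J_K\ge\lambda-o(1)$. Lemma 1(c) then gives $g(\hat p)\to\max g$. Hence $\hat p$ approaches the set of maximizers, and $K/N-F(\hat p)\to0$ by (11).

The convergence statements now follow from (2), the gamma density of $S_k$, and $P(\Lambda<\lambda)=\zeta(\lambda)$. Finally, $q_k(1)=k^{-1}E\zeta(S_k/k)$. By (1), the central limit theorem and uniform integrability, $\sqrt k\,E\zeta(S_k/k)\to\sqrt{2/\pi}$. ∎

### C. Proof of Theorem 2

The supercritical case follows from Theorem 1 by bounded convergence.

*Subcritical case.* Apply Lemma 1 with $\eta=\beta/2$. On $\{F\ge s_0/2\}$, the function $g/g_0$ is bounded away from one. Parts (a) and (c) therefore give a constant $\beta_1\in(0,\beta/2]$ such that, on $G_N$ and for large $N$,
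$$J_k\le S_k/k-\beta_1k/N+N^{-3/4}\qquad\text{for all }k\le N.\tag{13}$$

For $|\theta|<\beta_1$, let $L(\theta)=\max_{k\le N}(J_k-\theta k/N)$. Take any $\eta<\beta/2$ and a corresponding $s_0$. By (13), every $k>s_0N$ gives at most $1-(\beta_1-|\theta|)s_0+o(1)$. By Lemma 1(a), $k=\lceil\sqrt N\rceil$ gives $1-o(1)$. So on $G_N$ the maximum is attained at some $k\le s_0N$, and (12) applies to $L(\theta)$.

Take expectations, use part 1 of Proposition 1, and let $\eta\downarrow0$:
$$E[L(\theta);G_N]=E\Lambda-12\sigma^2(\beta+\theta)^{2/3}N^{-2/3}+o(N^{-2/3}).\tag{14}$$
Evaluating $L(\pm\theta)$ at the index $K$ gives, for $0<\theta<\beta_1$,
$$L(0)-L(\theta)\le\theta K/N\le L(-\theta)-L(0).$$
By (14), every limit point of $N^{-1/3}EK$ lies between
$$12\sigma^2\,\frac{(\beta+\theta)^{2/3}-\beta^{2/3}}\theta\quad\text{and}\quad12\sigma^2\,\frac{\beta^{2/3}-(\beta-\theta)^{2/3}}\theta.$$
As $\theta\downarrow0$, both tend to $8\sigma^2\beta^{-1/3}$. Since $K\le s_0N$ on $G_N$, the markup formula follows from Lemma 1(b) on letting $\eta\downarrow0$.

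*Critical case.* Take $\eta<\beta$ and a corresponding $s_0\le F(p^*)/2$. On $G_N$, Lemma 1(c) and (d) show that $\max_{k>s_0N}J_k$ is within $N^{-3/8}$ of one. Compare this with (12) at $\theta=0$. Up to the error $P(G_N^c)$,
$$P_{(\beta-\eta)/N}(-3N^{-3/8})\le P(K>s_0N)\le P_{(\beta+\eta)/N}(3N^{-3/8}).$$
Since $N^{-3/8}=o(N^{-1/3})$, part 2 of Proposition 1 shows that the two sides are asymptotic to $\kappa((\beta\mp\eta)/N)^{1/3}$.

On $G_N\cap\{K>s_0N\}$, we have $F(\hat p)\ge s_0/2$ and $g(\hat p)/g_0\ge1-2N^{-3/8}$. Hence $\hat p\to p^*$ and $K/N\to F(p^*)$, uniformly on this event.

On $G_N\cap\{K\le s_0N\}$, Lemma 1(a) and (12) give
$$(\beta-\eta)K/N\le\Lambda-\Lambda((\beta+\eta)/N)+2N^{-3/4}.$$
By part 1 of Proposition 1, this event contributes $O(N^{1/3})$ to $EK$. By Lemma 1(b), it contributes $O(N^{-2/3})$ to the markup. Both contributions are negligible, and letting $\eta\downarrow0$ completes the proof. ∎

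## Appendix C: Proof of Theorem 3

**Lemma 2.** In a subcritical market, $EK^2=O(N)$.

*Proof.* Let $k\ge N^{2/3}$, and put $b=2\beta/N$, $y=\beta_1k/(3N)$ and $A_k=\sup_{j\ge k}S_j/j$. By (12) and (13), for large $N$ the event $G_N\cap\{K\ge k\}$ implies $\Lambda(b)\le A_k-2y$.

Both $\Lambda(b)$ and $A_k$ are increasing functions of the independent variables $\xi_i$. By Harris's inequality [15], a decreasing event and an increasing event of independent variables are negatively correlated. Splitting according to the value of $A_k$ therefore gives
$$P(K\ge k,\ G_N)\le P_b(-y)+\sum_{m\ge1}P_b(my)\,P(A_k>1+my).$$

The averages $S_j/j$ form a reverse martingale, so Doob's inequality gives $P(A_k>1+z)\le9/(k^2z^4)$. Apply part 3 of Proposition 1, noting that $\varepsilon\le Cy$:
$$P(K\ge k,\ G_N)\le\frac{C\varepsilon^6}{y^5}+\frac C{k^2y^3}\le\frac{CN^3}{k^5}.$$
With Theorem 2, we conclude that
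$$EK^2\le N^{2/3}EK+C\sum_{k\ge N^{2/3}}\frac{N^3}{k^4}+o(1)=O(N).\qquad∎$$

*Upper bounds.* Condition on the costs, and put $\bar K=\max_\theta K^{(\theta)}$ and $\bar p=\max_\theta\hat p^{(\theta)}$. By compactness, any two demand models differ by at least some $\Delta>0$ at every price.

In a cooperation slot with estimate $\theta$, the leader's observation is Bernoulli with mean $\rho^{(\omega)}(\hat p^{(\theta)})/K^{(\theta)}$. The Hellinger affinity of Bernoulli laws with means $x$ and $x'$ is at most $1-(\sqrt x-\sqrt{x'})^2/2$. So in every cooperation slot, the affinity between any two models is at most $\exp(-\Delta^2/(8\bar K))$.

Apply Markov's inequality to the square root of the likelihood ratio, conditioning slot by slot. After $n$ observations, the estimate is wrong with probability at most $M\exp(-n\Delta^2/(8\bar K))$. The expected number of epochs with a wrong estimate is therefore at most $C\bar K$.

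After the first epoch, $\Pi_t=\Pi$ unless the current or the previous estimate is wrong. In every slot, both profits lie in $[0,\bar p-c_1]$. Since $K^{(\theta)}=n(\hat p^{(\theta)})$, one model attains both $\bar K$ and $\bar p$. Hence
$$R_N^{(\omega)}\le C\sum_\theta E\big[K^{(\theta)}(\hat p^{(\theta)}-c_1)\big].$$
This is always $O(N)$. For a subcritical model, Lemma 1(b) bounds the summand by $C(EK^2+N^{1/4}EK)/N+o(1)$. This is $O(1)$ by Lemma 2 and Theorem 2.

*Lower bound.* Let $\lambda_{\min}>1$ be the smallest index among the $M$ models. The variable $\Lambda$ is the same for all of them. By the proof of Theorem 1, on the event $\{\Lambda<\lambda_{\min}\}$ we have $\hat p^{(\theta)}\to p^*_\theta$ and $K^{(\theta)}/N\to F(p^*_\theta)$ for every $\theta$.

By the law of large numbers, on this event the total profit of cartel $\theta$ under true model $\omega$ tends to $\Pi^{(\omega)}(p^*_\theta)$. So there are constants $s,\gamma>0$ such that, for large $N$, the costs have the following two properties with probability at least $\zeta(\lambda_{\min})/2$:

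- every $K^{(\theta)}$ is at least $sN$;
- every cooperation slot with a wrong estimate has $|\Pi-\Pi_t|\ge\gamma$.

Fix such costs. Under each model, with probability at least $1/2$, the leader makes no sale in the cooperation slots of the first $\lfloor sN/(2l)\rfloor$ epochs. On that event, its estimates in these epochs are determined by the costs alone, so they are the same under models 1 and 2. Each estimate is wrong for at least one of these two models. Therefore $R_N^{(1)}+R_N^{(2)}\ge cN$. ∎

## References

[1] Y. Zhai and Q. Zhao, "Oligopoly dynamic pricing: A repeated game with incomplete information," in *Proc. IEEE ICASSP*, 2016.

[2] R. Selten, "A simple model of imperfect competition, where 4 are few and 6 are many," *International Journal of Game Theory*, vol. 2, pp. 141–201, 1973.

[3] I. Bos and J. E. Harrington, Jr., "Endogenous cartel formation with heterogeneous firms," *RAND Journal of Economics*, vol. 41, pp. 92–117, 2010.

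[4] J. Miklós-Thal, "Optimal collusion under cost asymmetry," *Economic Theory*, vol. 46, pp. 99–125, 2011.

[5] X. Gabaix, D. Laibson, D. Li, H. Li, S. Resnick, and C. G. de Vries, "The impact of competition on prices with numerous firms," *Journal of Economic Theory*, vol. 165, pp. 1–24, 2016.

[6] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Transactions of the American Mathematical Society*, vol. 82, pp. 323–339, 1956.

[7] J. Abramson and J. Pitman, "Concave majorants of random walks and related Poisson processes," *Combinatorics, Probability and Computing*, vol. 20, pp. 651–682, 2011.

[8] M. Woodroofe and J. Sun, "A penalized maximum likelihood estimate of f(0+) when f is non-increasing," *Statistica Sinica*, vol. 3, pp. 501–515, 1993.

[9] A. Martin-Löf, "The final size of a nearly critical epidemic, and the first passage time of a Wiener process to a parabolic barrier," *Journal of Applied Probability*, vol. 35, pp. 671–682, 1998.

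[10] D. Aldous, "Brownian excursions, critical random graphs and the multiplicative coalescent," *Annals of Probability*, vol. 25, pp. 812–854, 1997.

[11] P. Groeneboom, "Brownian motion with a parabolic drift and Airy functions," *Probability Theory and Related Fields*, vol. 81, pp. 79–109, 1989.

[12] P. Groeneboom, "Vertices of the least concave majorant of Brownian motion with parabolic drift," *Electronic Journal of Probability*, vol. 16, pp. 2234–2258, 2011.

[13] S. Janson, "Moments of the location of the maximum of Brownian motion with parabolic drift," arXiv:1209.3867, 2012.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, pp. 13–20, 1960.
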